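# Testing independence with unknown marginals: detection boundaries for cosine series copulas and a conditional statistical–computational gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

With known marginals, independence is easy to test against a specified copula. We study what is lost when the marginals are unknown. In fixed dimension $d$, consider the copula density $1+\rho\prod_j\sqrt2\cos(\pi\ell u_j)$ with $\rho$ below a constant. Suppose there are $n$ complete observations and $M\ge n$ observations on each marginal, and put $w=1+\ell^2/M$. Detection is possible if and only if $n\rho^2$ is at least of order $w$. A fast rank test succeeds once $n\rho^2$ is of order $w^{d/2}$.

By coding hidden signs into the marginals, we turn every successful test into an algorithm for noisy $d$-XOR. Under a hardness hypothesis for that problem, no polynomial-time test improves the exponent $d/2$ when $\ell\le M\le w^{O(1)}$. For bounded copula densities in a weighted $\ell^1$-ball of smoothness $r<1/3$ we find the minimax separation rate, which is polynomially slower than with known marginals. Under the same hypothesis we find the best polynomial-time exponent, which is worse still for $d\ge3$. Under a partite planted clique hypothesis, a gap also occurs for an explicit family of bivariate copulas.

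AMS Classification: 62G10, 62H05, 68Q17

Keywords and Phrases: copula density, test for independence, orthogonal series, rank test, additional marginal data, average-case reduction

## 1 Introduction

Kiwitt and Neumeyer (2008) expand a copula density in the cosine basis, estimate its coefficients from ranks, and derive an order-selection test for independence. Their analysis shows that, under the null hypothesis and for a limited number of coefficients, the estimation of the marginals can be neglected. They also point to thresholding, to the multivariate case, and to additional observations on the marginals as in Hall and Neumeyer (2006). Behind all of these lies one question: how much harder is it to find a coefficient of the copula density when the marginals are unknown?

The familiar answers are reassuring. Rank tests are efficient against regular local alternatives [Hájek and Šidák (1967)]. Gayraud and Tribouley (2009) attain the usual adaptive testing rate with estimated marginals over Besov balls with $p\ge2$ and smoothness at least $1/2$. Berrett, Kontoyiannis and Samworth (2021) and Albert, Laurent, Marrel and Meynaoui (2022) obtain optimal rates over Sobolev-type classes with quadratic statistics. Signs of a statistical price appear for very sparse mixtures [Arias-Castro, Huang and Verzelen (2020)] and for unbalanced contingency tables [Diakonikolas and Kane (2016)]. The tests in these papers can all be computed efficiently.

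We show that unknown marginals have both a statistical and, conditionally, a computational price, already for a single known term of the expansion. Take a term with frequency $\ell$ in each of $d\ge3$ coordinates and a fixed small coefficient. Without additional marginal data, the required sample sizes are as follows.

| Marginals | Tests | Sample size |
|---|---|---|
| known | a sample mean | $O(1)$ |
| unknown | all tests | of exact order $\ell$ |
| unknown | polynomial time | $\ell^{2d/(d+2)+o(1)}$ |

The lower bound in the last row assumes that noisy $d$-XOR is hard. The other entries, and the reduction itself, are unconditional.

The reason is that over an interval of length $1/N$, the error of an empirical distribution function based on $M$ observations changes by about $(NM)^{-1/2}$. This is comparable to the wavelength $1/\ell$ when $N\approx\ell^2/M$. Each axis therefore carries about $\ell^2/M$ unknown phases, and an observation is a noisy measurement of a product of $d$ of them.

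Conditional lower bounds by reduction are well established in high-dimensional statistics; see Berthet and Rigollet (2013), Barak and Moitra (2016) and Brennan and Bresler (2020). Here the dimension is fixed, both copulas are specified, and the only unknowns are $d$ univariate distribution functions. We know of no earlier result of this kind. The main device is a family of marginals under which the cosine becomes an exactly linear function of hidden signs. The underlying identity is that of minimum shift keying in digital communication [Pasupathy (1979)]. The marginal samples leak information about the signs, and a second device simulates this leak without knowing them.

Section 2 introduces two rank tests. Section 3 contains the results for a single coefficient, and section 4 the minimax rates. Section 5 treats the value of marginal data and the bivariate case. The proofs are collected in the appendix.

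## 2 Two rank tests based on the orthogonal series

Fix $d\ge2$ and $\alpha\in(0,1/10]$. We observe $n$ independent copies of a random vector with continuous marginals $F_1,\dots,F_d$ and copula density $\gamma$. For each $j$ we also observe $M-n\ge0$ further independent variables with distribution $F_j$. The null hypothesis is $H_0:\gamma=1$.

A test *detects* a set $\Gamma$ of copula densities if, for all continuous marginals, it rejects with probability at most $\alpha$ under $H_0$ and at least $1-\alpha$ under each $\gamma\in\Gamma$. Tests may be randomized. The letters $c,C$ denote positive constants that depend only on $d$ and $\alpha$, and in section 4 on $r$.

Let $\varphi_0=1$ and $\varphi_\ell(u)=\sqrt2\cos(\pi\ell u)$ for $\ell\ge1$, $u\in\mathbb R$. Write $\Phi_k(u)=\prod_j\varphi_{k_j}(u_j)$, $|k|=\max_jk_j$, and
$$\delta=\gamma-1=\sum_{k\in\mathbb N_0^d\setminus\{0\}}a_k\Phi_k,\qquad w(m)=1+\frac{m^2}{M}.$$
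The norm of $L^2([0,1]^d)$ is $\|\cdot\|$. A cosine polynomial of degree $m$ is a linear combination of the $\Phi_k$ with $|k|\le m$.

Set aside $\nu=\lfloor n/(2d)\rfloor$ batches of $d$ complete observations and draw fair signs $b_1,\dots,b_\nu$. If $b_t=1$, let $Z_t$ be the first observation of batch $t$. If $b_t=-1$, take the $j$th coordinate of $Z_t$ from the $j$th observation of the batch. Let $\hat F_j$ be the empirical distribution function of the other $M_0=M-d\nu\ge M/2$ observations on coordinate $j$. Put
$$U_t=(F_j(Z_{tj}))_j,\qquad \hat U_t=(\hat F_j(Z_{tj}))_j=\hat G(U_t),$$
where $\hat G$ applies a uniform empirical distribution function $\hat G_j$ to coordinate $j$.

The pairs $(U_t,b_t)$ are iid and independent of $\hat G$. For bounded $g$,
$$E[b_tg(U_t)]=\frac12\int g\delta,\qquad E[g(U_t)]=\int g\,\frac{1+\gamma}2. \tag{2.1}$$
Under $H_0$ the signs are independent of all the $\hat U_t$.

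For $N\in\mathbb N$ and an array of offsets $o=(o_{j,i})_{1\le j\le d,\,0\le i\le N}$, define
$$W_o(x)=\big(x_j+o_{j,\lfloor Nx_j\rfloor}\big)_{j}.$$

**Lemma 2.1** *There is a constant $C_0\ge1$ such that for each $N\le M_0$ there is a non-random set $\mathcal O_N$ of arrays, with $\log|\mathcal O_N|\le C_0N$, that has the following property. Let $h$ be a cosine polynomial of degree $m$, let $0<\varepsilon\le1$, and let $N\ge C_0m^2/(\varepsilon^2M)$. Then with probability at least $1-\alpha/4$ some $o\in\mathcal O_N$ satisfies*
$$\|h\circ W_o\circ\hat G-h\|\le\varepsilon\|h\|.$$

The *scan test* over a finite set $\mathcal G$ of bounded functions rejects if, for some $g\in\mathcal G$,
$$\sum_tb_tg(\hat U_t)>\Big(2\log(|\mathcal G|/\alpha)\sum_tg(\hat U_t)^2\Big)^{1/2}.$$

**Lemma 2.2** *The scan test has level $\alpha$. If $\gamma\le2$, its power is at least $1-\alpha$ in each of the following cases.*

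*(i) We have $n\|\delta\|^2\ge C\log(2|\mathcal G|)$, and with probability at least $1-\alpha/2$ some $g\in\mathcal G$ satisfies $\|g\circ\hat G-\delta\|\le\frac34\|\delta\|$.*

*(ii) We have $\mathcal G=\{h\circ W_o:h\in\mathcal H,\ o\in\mathcal O_N\}$ with $N=\lceil36C_0w(m)\rceil$, where $\mathcal H$ is a finite set of cosine polynomials of degree $m$. Some $h\in\mathcal H$ satisfies $\|h-\delta\|\le\|\delta\|/2$, and $n\|\delta\|^2\ge C(w(m)+\log|\mathcal H|)$.*

The second test avoids the search over offsets. It is a signed version of the collision statistic of Goldreich and Ron (2000). Let $B_t=(\lfloor N\hat U_{tj}\rfloor)_j$ be the cell of $\hat U_t$, and for $k\in\mathbb Z^d$ put
$$T_k=\sum_{t<t'}I\{B_t=B_{t'}\}\,b_tb_{t'}\cos\big(\pi\langle k,\hat U_t-\hat U_{t'}\rangle\big),\qquad D=\sum_{t<t'}I\{B_t=B_{t'}\}.$$
The *collision test* for a finite index set $\mathcal K$ rejects if $T_k>\lambda\sqrt D$ for some $k$ with $(|k_1|,\dots,|k_d|)\in\mathcal K$.

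**Lemma 2.3** *For $\lambda\ge2e$ the collision test has level $2^d|\mathcal K|e^{-\lambda/e}$. Suppose that $|k|\le m$ on $\mathcal K$, that $\gamma\le2$, and that $h=\sum_{k\in\mathcal K}a_k\Phi_k$ satisfies $0<\|\delta\|\le\theta\|h\|$. With $N=\lceil4C_0\theta^2w(m)\rceil$, the power is at least $1-\alpha$ provided that*
$$n\Big(\frac{\|h\|^2}{\sum_{k\in\mathcal K}|a_k|}\Big)^2\ge C\lambda\,\big(\theta^2w(m)\big)^{d/2}.$$

## 3 Testing against a single coefficient

Consider the copula densities
$$\gamma_{\ell,\rho}=1+\rho\,\Phi_{(\ell,\dots,\ell)},\qquad \ell\in\mathbb N,\quad0<\rho\le8^{-d/2}.$$
With known marginals, the empirical coefficient detects $\gamma_{\ell,\rho}$ as soon as $n\rho^2\ge C$, whatever the frequency.

**Theorem 3.1** *For all such $\ell,\rho$ and all $M\ge n$:*

*(i) If $n\rho^2\ge Cw(\ell)$, a scan test detects $\gamma_{\ell,\rho}$.*

*(ii) If $n\rho^2\le cw(\ell)$, no test detects $\gamma_{\ell,\rho}$.*

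*(iii) If $n\rho^2\ge Cw(\ell)^{d/2}$, a collision test detects $\gamma_{\ell,\rho}$ using $O(M\log M)$ arithmetic operations.*

For $d\ge3$ there is a gap between (i) and (iii). We relate it to the following problem.

In $\mathrm{XOR}(N,s,\eta)$ one sees $s$ records $(i_1,\dots,i_d,b)$. The indices are independent and uniform on a set of size $N$, and $b=\pm1$. In the null case the labels $b$ are independent fair signs. In the planted case, vectors $x^1,\dots,x^d\in\{\pm1\}^N$ are drawn uniformly once, and the labels are conditionally independent with means $\eta\prod_jx^j_{i_j}$. An algorithm *solves* a problem of this type if its two error probabilities add up to at most $1/2$.

Running time refers to a randomized Turing machine. A test receives the ranks and may also read binary digits of the observations. We describe simulations in terms of real numbers. They use only explicit finite distributions and bounded elementary densities, so polynomially many digits suffice up to a negligible error in total variation.

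**Theorem 3.2** *Let $L$ be the smallest even integer with $L\ge\max(6M/\ell,\,4\sqrt{\log\ell})$, and suppose that $N=\lfloor\ell/(2L+1)\rfloor\ge C$. If a test detects $\gamma_{\ell,\rho}$ with sample sizes $n$ and $M$, then*
$$\mathrm{XOR}\big(N+1,\ \lceil Cn(\log N)^d\rceil,\ 8^{d/2}\rho\big)$$
*is solved by two calls to the test and further work polynomial in $M$ and $\ell$.*

We combine this with a hardness hypothesis.

**(H1)** For every $\varepsilon>0$, no algorithm with running time polynomial in $N$ solves $\mathrm{XOR}(N,s,\eta)$ along a sequence with $N\to\infty$, $\eta\le1/2$ and $s\eta^2\le N^{d/2-\varepsilon}$.

For constant $\eta$ this is the usual conjecture on noisy XOR. It goes back to Feige (2002) and Alekhnovich (2003); for the exponent $d/2$ see Barak and Moitra (2016) and Feldman, Perkins and Vempala (2018). The version with a single secret vector reduces to ours by dividing the variables into $d$ parts and discarding a constant fraction of the records. The case $s\approx N^d$ is the binary analogue of tensor PCA [Richard and Montanari (2014)]. Hypothesis (H1) includes the intermediate values of $\eta$.

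**Corollary 3.3** *Let $d\ge3$ and $\rho\le8^{-d/2}/2$.*

*(i) Assume (H1) and fix $\varepsilon,K>0$. Along a sequence with $w=w(\ell)\to\infty$, $\ell\le M\le w^K$ and $n\rho^2\le w^{d/2-\varepsilon}$, no test with running time polynomial in $M$ detects $\gamma_{\ell,\rho}$.*

*(ii) Let $\rho$ be fixed, $M=n$ and $\ell\to\infty$. The smallest sample size permitting detection is of exact order $\ell$, and a polynomial-time test succeeds with $n=O(\ell^{2d/(d+2)})$. If (H1) holds for constant $\eta$, then for every $\varepsilon>0$ no polynomial-time test succeeds with $n\le\ell^{2d/(d+2)-\varepsilon}$.*

**Remark 3.4** *Against $\gamma_{\ell,\rho}$ there is a most powerful rank test, because both hypotheses are simple for the ranks. Under (H1), in the range of Corollary 3.3(i) with $n\rho^2\ge Cw$, this test detects $\gamma_{\ell,\rho}$ but no polynomial-time approximation of it does.*

## 4 Minimax rates for sparse expansions

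In this section $M=n$. Thresholding is suited to weighted $\ell^1$-balls of coefficients, which are series analogues of the classes of Barron (1993). Define
$$\Gamma_r(\rho)=\Big\{\text{copula densities }\gamma\le2:\ \sum_{k\ne0}|k|^r|a_k|\le1,\ \ \|\gamma-1\|\ge\rho\Big\}.$$

**Theorem 4.1** *Let $0<r<1/3$ and $\beta=\dfrac{r(d+2)}{2d+4r}$. For all large $n$, statements (i)–(iii) hold.*

*(i) With known marginals, a polynomial-time test detects $\Gamma_r\big(C(\log n/n)^{1/4}\big)$.*

*(ii) With unknown marginals, a rank test detects $\Gamma_r(Cn^{-r/(1+r)})$, and no test detects $\Gamma_r(cn^{-r/(1+r)})$.*

*(iii) A polynomial-time rank test detects $\Gamma_r\big(Cn^{-\beta}(\log n)^{(d+6)/8}\big)$.*

*(iv) If $d\ge3$ and (H1) holds, then for every $\varepsilon>0$ no polynomial-time test detects $\Gamma_r(n^{-\beta-\varepsilon})$ with unknown marginals as $n\to\infty$.*

We have $\beta\le r/(1+r)<1/4$, and the first inequality is strict exactly when $d\ge3$. For $d=3$ and $r=1/4$, the exponents in (i), (ii) and (iii) are $1/4$, $1/5$ and $5/28$. The bound in (i) serves only for comparison and is not claimed to be optimal. Part (iv) uses (H1) with polynomially small $\eta$.

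## 5 Further consequences and the bivariate case

**Additional marginal data.** Unpaired observations alone say nothing about the copula, but they can decide whether it is detectable. Suppose that $n\rho^2$ exceeds a large constant. By Theorem 3.1, detection of $\gamma_{\ell,\rho}$ is possible exactly when $M$ is at least of order $\ell^2/(n\rho^2)$. The fast test succeeds when $M$ is at least of order $\ell^2/(n\rho^2)^{2/d}$. Under (H1), and within the range of Corollary 3.3, further marginal data can thus make tractable a problem that was already solvable.

**Two dimensions.** For $d=2$ the exponents above coincide. A gap nevertheless exists for other copulas. For a large integer $H$, put
$$N=H^2,\qquad q=H^3,\qquad p=H^5,\qquad m=H^{21},\qquad z_i=(i-\tfrac12)/N.$$
With $\chi=I_{[0,1/2)}-I_{[1/2,1)}$, define
$$f_i(u)=\sum_{k=0}^{p-1}\chi\big(m(u-z_i)-kq\big),\qquad f=\sum_{i=1}^Nf_i,\qquad\gamma_H(u,v)=1+\frac{f(u)f(v)}{20}.$$

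In the *partite planted biclique problem* one sees a matrix of independent fair signs. Its rows and columns are indexed by $\{1,\dots,N\}\times\{0,\dots,q-1\}$. In the planted case, $x,x'\in\{0,\dots,q-1\}^N$ are drawn uniformly, and all entries in positions $((i,x_i),(i',x'_{i'}))$ are set to $+1$.

**(H2)** No polynomial-time algorithm solves this problem along a sequence $H\to\infty$.

The biclique has side $(Nq)^{2/5}$, well below the square root of the side of the matrix. So (H2) is a case of the partite planted clique conjectures of Brennan and Bresler (2020).

**Theorem 5.1** *Let $d=2$, $M=n$, and let $H$ be large. A rank test detects $\gamma_H$ with $n=\lceil CH^{30}\log H\rceil$. Under (H2), no polynomial-time test detects $\gamma_H$ with $n\le H^{31}$ as $H\to\infty$.*

These exponents have not been optimized.

## A Proofs

### A.1 Proof of Lemma 2.1

Fix a coordinate, omit its index, and write $A(v)=\hat G(v)-v$. For $u\in[0,1]$ and $s,x>0$,
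$$P\Big(\sup_{0\le v\le\min(s,u)}|A(u)-A(u-v)|>x\Big)\le2\exp\Big(-\frac{cM_0x^2}{s+x}\Big). \tag{A.1}$$
This is standard [Shorack and Wellner (1986)]. For $s\le1/2$ it follows from the inequalities of Doob and Bernstein applied to the martingale $A(v)/(1-v)$. For $s>1/2$ it follows from the Dvoretzky–Kiefer–Wolfowitz inequality.

Let $O_1<\dots<O_{M_0}$ be the jump points of $\hat G$ and let $O_0=0$. Put $k_i=\lceil iM_0/N\rceil$ and $\Delta=(NM_0)^{-1/2}$. Let $o_i$ be the multiple of $\Delta$ nearest to $-A(O_{k_i})=O_{k_i}-k_i/M_0$. The difference $O_{k_i}-O_{k_{i-1}}$ is a sum of at most $2M_0/N$ uniform spacings. Its mean and variance give $E|o_i-o_{i-1}|\le C\Delta$.

Let $\mathcal O_N$ consist of the arrays with entries in $\Delta\mathbb Z$ such that $o_{j,0}=0$ and $\sum_{j,i}|o_{j,i}-o_{j,i-1}|\le C_1N\Delta$. For large $C_1$, our array lies in $\mathcal O_N$ with probability at least $1-\alpha/8$. Counting integer vectors of length $dN$ with $\ell^1$-norm at most $C_1N$ gives $\log|\mathcal O_N|\le CN$.

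Fix $u$, and let $i=\lfloor N\hat G(u)\rfloor$ and $v_0=u-O_{k_i}$. Then $v_0\ge0$ and $\hat G(u)-\hat G(u-v_0)<1/N$. The displacement $e(u)=\hat G(u)+o_i-u$ is within $\Delta$ of $A(u)-A(u-v_0)$.

Suppose that $|A(u)-A(u-v_0)|>x$, and put $s=1/N+x$. If $v_0\le s$, the event in (A.1) occurs. If $v_0>s$, it occurs too, because $A(u)-A(u-s)<1/N-s=-x$. Since $N\Delta\le1$, for $x=y\Delta$ this event has probability at most $2\exp(-cy^2/(1+y))$. Consequently, uniformly in $u\in[0,1]^d$ and for all $q\ge1$,
$$\big(E\max_j|e_j(u_j)|^{2q}\big)^{1/2}\le(Cq\Delta)^q.$$

By orthogonality, every partial derivative of $h$ of order $q$ has norm at most $(\pi m)^q\|h\|$. The Taylor series of $h$ and Minkowski's inequality give
$$\big(E\|h\circ W_o\circ\hat G-h\|^2\big)^{1/2}\le\|h\|\sum_{q\ge1}\frac{(Cq\Delta)^q(d\pi m)^q}{q!}\le\|h\|\sum_{q\ge1}(C'm\Delta)^q.$$
Here $m\Delta\le\varepsilon\sqrt{2/C_0}$. Markov's inequality completes the proof for large $C_0$. □

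### A.2 Proof of Lemma 2.2

The level follows from Hoeffding's inequality, conditionally on the $\hat U_t$.

For (i), condition on $\hat G$ and choose $g$ as assumed. Then $\tilde g=g\circ\hat G$ satisfies $\int\tilde g\delta\ge\|\delta\|^2/4$ and $\|\tilde g\|\le2\|\delta\|$. By (2.1), $\sum_tb_tg(\hat U_t)$ has mean at least $\nu\|\delta\|^2/8$. Both its variance and the mean of $\sum_tg(\hat U_t)^2$ are at most $6\nu\|\delta\|^2$. The inequalities of Chebyshev and Markov give conditional power at least $1-\alpha/2$.

In case (ii), $\|\delta\|\le1$ implies $n\ge Cw(m)$, and hence $N\le M_0$. Lemma 2.1 with $\varepsilon=1/6$, together with $\|h\|\le\frac32\|\delta\|$, reduces the claim to (i). □

### A.3 Proof of Lemma 2.3

Under $H_0$ and given the $\hat U_t$, the statistic $T_k$ is a multilinear quadratic form in fair signs, with variance at most $D$. Bonami's inequality bounds its $L^q$-norm by $(q-1)\sqrt D$ for $q\ge2$ [O'Donnell (2014, chapter 9)]. Markov's inequality with $q=\lambda/e$ gives the level.

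For the power, note that $\|h\|^2/\sum_{\mathcal K}|a_k|\le1$, so the assumption implies $N\le M_0$. Condition on $\hat G$ and put
$$p_B=P(B_t=B),\qquad\mu_B(k)=E\big[b_te^{\mathrm i\pi\langle k,\hat U_t\rangle}I\{B_t=B\}\big],\qquad V=\sum_Bp_B^2.$$
In each coordinate, the preimage of a cell under $\hat G$ consists of at most $2M_0/N$ spacings. The squared lengths of these intervals therefore have a sum with expectation at most $C/N$. By (2.1), $V\le CN^{-d}$ with probability at least $1-\alpha/4$.

By Lemma 2.1 with $\varepsilon=1/(2\theta)$, with probability at least $1-\alpha/4$ there is an $o$ such that
$$\sum_{k\in\mathcal K}a_k\int\delta\cdot(\Phi_k\circ W_o\circ\hat G)\ge\|h\|^2-\frac{\|\delta\|\|h\|}{2\theta}\ge\frac{\|h\|^2}2.$$
Up to a factor of at most $2^{d/2}$, $\Phi_k$ is the average of the exponentials obtained by changing signs in $k$. Moreover $W_o(x)-x$ is constant on each cell. Hence one of the tested frequencies $k$ satisfies
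$$\sum_B|\mu_B(k)|\ge c\,\|h\|^2\Big/\sum_{k'\in\mathcal K}|a_{k'}|.$$
Put $S=\sum_B|\mu_B(k)|^2$. There are $(N+1)^d$ cells, so the Cauchy–Schwarz inequality and the assumption give $\nu S\ge C'\lambda\sqrt V$, where $C'$ can be made as large as needed.

The usual formulas for U-statistics and $\max_Bp_B\le\sqrt V$ yield
$$ET_k=\binom\nu2S,\qquad\operatorname{Var}T_k\le\nu^2V+\nu^3\sqrt V\,S,\qquad ED\le\nu^2V.$$
Thus $T_k>\lambda\sqrt D$ with conditional probability at least $1-\alpha/2$. □

### A.4 Coding signs into the marginals

This construction is used for both lower bounds of section 3. Let $L\ge2$ be even, let $N=\lfloor\ell/(2L+1)\rfloor\ge1$, and put $R=\ell-N(2L+1)$.

**The marginals.** For $\tau\in\{0,1\}^N$, divide $[0,1]$ from left to right into intervals
$$I_1,\dots,I_N,\ I_N',\dots,I_1',\ I_0,\qquad|I_i|=\frac{L+\tau_i}\ell,\quad|I_i'|=\frac{L+1-\tau_i}\ell,\quad|I_0|=\frac R\ell.$$
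Let $F_\tau$ be the continuous distribution function that maps $[k-1,k]$ affinely onto the $k$th interval of this list. An observation from $F_\tau$ consists of three items.

- Its *group* is $i$ if it is mapped to $I_i\cup I_i'$, and $0$ if it is mapped to $I_0$. Each group $i\ge1$ has probability $\omega=(2L+1)/\ell\le1/N$, and group $0$ has smaller probability. This law does not depend on $\tau$.
- Its *side*, for $i\ge1$, is $I_i$ with probability $(L+\tau_i)/(2L+1)$ and $I_i'$ otherwise.
- Its *position* $y$ is its fractional part, which is uniform on $[0,1]$.

We take the marginals $F_{\tau^1},\dots,F_{\tau^d}$, with all bits $\tau^j_i$ independent and fair. The function $\cos(\pi\ell u)$ integrates to zero over each interval. So under $\gamma_{\ell,\rho}$, as under $H_0$, the groups and sides of different coordinates are independent. Given these, the positions of a complete observation have density
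$$1+2^{d/2}\rho\prod_j\cos(\pi\ell u_j), \tag{A.2}$$
where $u_j$ is the point at relative position $y_j$ in its interval.

**Linearity.** Put $\sigma_i=(-1)^{\tau_1+\dots+\tau_i}$ for $0\le i\le N$, and $\psi_\pm(y)=\cos(\pi Ly)\pm\cos(\pi(L+1)y)$. At the left endpoints of $I_i$ and $I_i'$, the function $\cos(\pi\ell u)$ equals $\sigma_{i-1}$ and $(-1)^{N-i}\sigma_i$, respectively. Checking $\tau_i=0$ and $\tau_i=1$ separately gives
$$\cos(\pi\ell u)=\begin{cases}\frac12\big(\sigma_{i-1}\psi_+(y)+\sigma_i\psi_-(y)\big)&\text{on }I_i,\\[2pt]\frac12(-1)^{N-i}\big(\sigma_i\psi_+(y)-\sigma_{i-1}\psi_-(y)\big)&\text{on }I_i',\\[2pt](-1)^N\sigma_0\cos(\pi Ry)&\text{on }I_0.\end{cases} \tag{A.3}$$

Give each observed coordinate in group $i\ge1$ a *vertex* $v\in\{i-1,i\}$, chosen by a fair coin. In group $0$ the vertex is $0$. By (A.3), $\cos(\pi\ell u)$ is the average over the coin of $\sigma_v\psi(y)$. Here $\psi$ is a known function of the group, side and vertex, with $|\psi|\le2$ and $\int_0^1\psi=0$.

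Let $\eta=8^{d/2}\rho\le1$. Given a sign $b$, draw the positions of a complete observation from the probability density
$$1+2^{-d}\,b\prod_j\psi_j(y_j). \tag{A.4}$$
If $b$ has conditional mean $\eta\prod_j\sigma^j_{v_j}$, then averaging over $b$ and the coins gives exactly (A.2). If $b$ is fair, the positions are uniform.

**The sides.** Let $P_0,P_1$ be the laws of $k$ independent sides in group $i$ when $\tau_i=0,1$. The Kullback–Leibler divergence per side is at most $1/(2L^2)$. By Pinsker's inequality, the total variation distance $\kappa_k$ of $P_0$ and $P_1$ satisfies
$$\kappa_k\le\frac{\sqrt k}{2L}\le\frac14+\frac k{4L^2}. \tag{A.5}$$
Write $P_a=(1-\kappa_k)Q+\kappa_kQ_a$ for $a=0,1$, with $Q$ proportional to $\min(P_0,P_1)$.

The sides can therefore be generated as follows. With probability $\kappa_k$, *mark* the edge $\{i-1,i\}$ and draw them from $Q_{\tau_i}$. Otherwise draw them from $Q$, without looking at $\tau_i$. These laws are exchangeable with explicit weights, so they can be sampled in polynomial time.

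The marked edges divide the path $0,1,\dots,N$ into *components*. Given the marks, the sides and the bits of the marked edges, the other bits remain independent and fair. Thus $\sigma$ is known up to one sign per component. These signs are independent and fair, except that $\sigma_0=1$.

### A.5 Proof of Theorem 3.1

Part (i) is Lemma 2.2(ii) with $\mathcal H=\{\delta\}$. Part (iii) is Lemma 2.3 with one index, $\theta=1$ and constant $\lambda$. After sorting, each $T_k$ is computed from the sums of $b_te^{\mathrm i\pi\langle k,\hat U_t\rangle}$ over the occupied cells.

For (ii) we use a conditional form of the second moment method [Ingster and Suslina (2003)]. Fix an integer $K$ with $(1-1/K)^{-2d}\le1.1$. Increase the marginal sample size to $M'=K(M+\ell)$, which can only help the test.

If $\ell^2<15M'$, then $w(\ell)\le C$. For uniform marginals the $\chi^2$-divergence is $(1+\rho^2)^n-1$, which is small for small $c$. This settles that case.

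Now let $\ell^2\ge15M'$. Distinguishing $\ell\le M$ from $\ell>M$ gives
$$n\rho^2\le\min(M,\,2c\ell^2/M)\le C\sqrt c\;\ell^2/M'. \tag{A.6}$$
Use section A.4 with the smallest even $L\ge3M'/\ell$. Then $L\le5M'/\ell$, $N\ge1$, $M'\omega\le L^2$ and $\omega\le15M'/\ell^2$.

In each coordinate, first draw the groups and vertices of all $M'$ observations. Then generate the sides in group $i$ with $k$ equal to the size $K_i$ of that group. Give the statistician the groups, vertices, sides, marks, bits of marked edges, and the signs $b_1,\dots,b_n$ used in (A.4). The original data can be simulated from this information, and only the conditional law of the $b_t$ differs between the hypotheses.

Let $\mathcal C$ record the marks and the number of observations with each combination of group and vertex. Its law is the same under both hypotheses. Given $\mathcal C$, the second moment of the likelihood ratio under the null is
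$$E\Big[\prod_{t=1}^n\Big(1+\eta^2\prod_j\xi^j_{v_j(t)}\Big)\,\Big|\,\mathcal C\Big]. \tag{A.7}$$
Here $\xi^j$ is the product of two conditionally independent copies of $\sigma^j$. It is constant on components. Its values there are independent fair signs, except for the value $1$ on the component of $0$.

Given $\mathcal C$ and $\xi$, the signs $\xi^j_{v_j(t)}$, $t\le n$, are sampled without replacement from $M'$ signs, independently over $j$. We claim that each sequence of signs is at most $(1-n/M')^{-2}$ times as likely as with replacement. To see this, put $g(a,k)=\int_0^k\log(1-x/a)\,dx$. Then
$$g(a,k)\le\sum_{i=0}^{k-1}\log(1-i/a)\le g(a,(k-1)^+).$$
The function $g$ is concave and homogeneous, hence superadditive. So the logarithm of the ratio of the two probabilities is at most $g(M',(n-2)^+)-g(M',n)\le-2\log(1-n/M')$, as claimed.

Let $\bar\xi_j$ be the average of the $M'$ signs. Let $V_j$ be the sum, over components, of the squared proportion of observations whose vertex lies in that component. The variable $|\bar\xi_j|$ is distributed as the modulus of a Rademacher sum with variance $V_j$. Therefore $E[e^{x\bar\xi_j^2/2}\mid\mathcal C]\le(1-xV_j)^{-1/2}$ for $0\le x<1/V_j$. Since $|\prod_j\bar\xi_j|\le(\bar\xi_1^2+\bar\xi_2^2)/2$, the quantity (A.7) is at most
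$$1.1\,(1-n\eta^2V_1)^{-1/2}(1-n\eta^2V_2)^{-1/2} \tag{A.8}$$
whenever both brackets are positive.

It remains to bound $V_j$. Two observations in groups $i<i'$ can share a component only if the edges of the groups $i+1,\dots,i'-1$ are all marked. Given the groups of these two observations, the expected product of $h$ distinct intermediate group sizes is at most $(M'\omega)^h\le L^{2h}$. By (A.5), all those edges are marked with probability at most $2^{-(i'-i-1)}$. Summing over the groups gives
$$EV_j\le\frac1{M'}+5\omega\le\frac{CM'}{\ell^2}.$$

By (A.6), for small $c$ the bound (A.8) is at most $1.2$ with probability at least $0.9$. The total variation distance of the two mixtures is then at most $0.1+\frac12\sqrt{0.2}<1-2\alpha$. This excludes detection. □

### A.6 Proofs of Theorem 3.2 and Corollary 3.3

Index the XOR variables by $0,\dots,N$ and put $\Lambda=\lceil2\log_2N\rceil$. Let $\mu$ be the law of a vertex in section A.4. It is known, and $\mu(v)\le2/N$. The algorithm has four steps.

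1. For each coordinate and each group $i\ge1$, generate a list of $k=L^2$ sides as in section A.4. Draw a fair bit $\tau_i$ only if the edge is marked. Number the components from the left, starting at $0$, and let $a(v)$ be the number of the component of $v$. Let $\zeta_v$ be the product of the $(-1)^{\tau_i}$ over the edges between the left end of that component and $v$.

2. Accept a record $(i_1,\dots,i_d,b)$ with probability $\prod_j\big[N\mu\{v:a^j(v)=i_j\}/(2\Lambda)\big]$. For each of the first $n$ accepted records, draw $v_j$ from $\mu$ conditioned on $a^j(v_j)=i_j$, and draw the group from its conditional law given $v_j$. Draw the groups of the unpaired observations independently.

3. Assign sides by reading the lists of step 1 in order. For each $\epsilon\in\{\pm1\}$, form a data set by drawing the positions of the complete observations from (A.4), with the sign $\epsilon\,b\prod_j\zeta^j_{v_j}$. Unpaired observations get uniform positions.

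4. Run the test on both data sets. Answer "planted" if it rejects at least once.

The algorithm stops with an arbitrary answer in three cases.

- Some component has more than $\Lambda$ vertices. Since $\kappa_{L^2}\le1/2$, this has probability at most $dN2^{-\Lambda}\le d/N$. Otherwise the acceptance probabilities in step 2 are at most one.
- Fewer than $n$ records are accepted. Each is accepted with probability $(N/(2\Lambda(N+1)))^d\ge(4\Lambda)^{-d}$, so for large $C$ this has probability at most $0.01$.
- Some list is exhausted. Each group size is binomial with mean at most $3LM/\ell\le L^2/2$. By Chernoff's bound this has probability at most $dNe^{-L^2/6}\le d/\ell$.

Outside these events the algorithm agrees with an ideal procedure that has unlimited records, samples the components exactly, and continues each list with independent sides of the correct law. We identify the output of this ideal procedure.

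In the planted case, define
$$\sigma^j_v=\zeta^j_v\,x^j_{a^j(v)}\,x^j_0.$$
Then $\sigma^j_0=1$. The corresponding bits agree with those drawn on the marked edges. On the unmarked edges they are independent and fair, because $x^j$ is uniform. So all bits are fair and independent of the marks, and given the bits, the lists consist of independent sides with the correct laws.

Given step 1 and $x$, the groups and vertices of step 2 are independent with the laws of section A.4. For $\epsilon=\prod_jx^j_0$, the signs of step 3 are conditionally independent with means $\eta\prod_j\sigma^j_{v_j}$. This conditional law depends on step 1 and $x$ only through the bits. Hence, given the bits, this data set is a sample with copula density $\gamma_{\ell,\rho}$ and marginals $F_{\tau^j}$.

In the null case, draw the bits of the unmarked edges separately. Each of the two data sets is then a sample from $H_0$ with marginals $F_{\tau^j}$.

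The two error probabilities add up to at most $3\alpha+2(0.01+d/N+d/\ell)\le1/2$. This proves Theorem 3.2.

In Corollary 3.3(i) we have $cw/\sqrt{\log M}\le N\le w$, so $N=w^{1-o(1)}$. The XOR instance in Theorem 3.2 thus has $\eta\le1/2$ and eventually $s\eta^2\le N^{d/2-\varepsilon/2}$. A polynomial-time test would solve it in time polynomial in $N$, contrary to (H1).

The first two claims in (ii) follow from Theorem 3.1 with $M=n$. For the last claim we may take $\varepsilon$ small and increase $n$ to $\lfloor\ell^{2d/(d+2)-\varepsilon}\rfloor\ge\ell$. Then (i) applies, with some other positive $\varepsilon$ and with constant $\eta$. □

### A.7 Proof of Theorem 4.1

Throughout the class, $\sum|a_k|\le1$, and the part of $\delta$ with $|k|>m$ has norm at most $m^{-r}$.

(i) Take $m=\lceil n^{1/r}\rceil$. Some $k$ with $0<|k|\le m$ has $|a_k|\ge\rho^2/2$. By Hoeffding's inequality, these polynomially many coefficients are all estimated within $C'\sqrt{\log n/n}$ with probability at least $1-\alpha$. So thresholding gives the test.

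(ii) Let $\rho=Cn^{-r/(1+r)}$ and $m=\lceil n^{1/(1+r)}\rceil$, so that $m^{-r}\le\rho/4$. The truncation of $\delta$ at degree $m$ is a convex combination of $0$ and the functions $\pm\Phi_k$ with $|k|\le m$.

We use Maurey's sampling argument [Pisier (1981)]. The average of $s=\lceil16/\rho^2\rceil$ independent draws from this combination has expected squared error at most $1/s$. So the set $\mathcal H$ of all averages of $s$ such functions contains an element within $\rho/2$ of $\delta$. Since $r<1/3$,
$$\log|\mathcal H|=O(\rho^{-2}\log n)=o(n\rho^2).$$
Also $n\rho^2$ is a large multiple of $w(m)$ if $C$ is large. Lemma 2.2(ii) gives the upper bound.

For the lower bound, take $\ell=m$ and $\rho=cn^{-r/(1+r)}$. For small $c$ we have $\gamma_{\ell,\rho}\in\Gamma_r(\rho)$ and $n\rho^2\le c^2w(\ell)$. Theorem 3.1(ii) applies.

(iii) Put $m=n^{\beta/r}$. The definition of $\beta$ gives
$$(m^2/n)^{d/2}=n^{1-2\beta}. \tag{A.9}$$
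Let $x$ run through the $J=O(\log n)$ powers of two in $[1,2m)$. For each $x$, run the collision test with $\mathcal K_x=\{k:x/2<|k|\le x\}$, $\theta^2=2J$ and $\lambda=C'\log n$. For large $C'$ the combined test has level $\alpha$, and it runs in polynomial time.

Since $m^{-r}\le\|\delta\|/2$, the part $h$ of $\delta$ in some band $\mathcal K_x$ satisfies $\|h\|^2\ge\|\delta\|^2/(2J)$. In that band $\sum|a_k|\le2x^{-r}$. By Lemma 2.3 it suffices that
$$n\rho^4\ge C(\log n)^{3+d/2}\,x^{-2r}w(x)^{d/2}.$$
By (A.9) and $\beta<1/4$,
$$x^{-2r}w(x)^{d/2}\le C(1+m^{d-2r}n^{-d/2})\le C'n^{1-4\beta}.$$
The stated value of $\rho$ therefore suffices.

(iv) Take $\ell=\lfloor m\rfloor\le n$ and $\rho=n^{-\beta-\varepsilon}$. Then $\gamma_{\ell,\rho}\in\Gamma_r(\rho)$ for large $n$. By (A.9), $w(\ell)$ is of the order of a positive power of $n$, and $n\rho^2\le Cw(\ell)^{d/2}n^{-2\varepsilon}$. Corollary 3.3(i) applies. □

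### A.8 Proof of Theorem 5.1

The function $f_i$ is supported in the window $J_i=[z_i,z_i+pq/m)$, which has length $H^{-13}$. We have $\|f\|^2=Np/m=H^{-14}$ and $\|\delta\|^2=H^{-28}/400$.

**Upper bound.** Consider all functions $g(u)=\sum_if_i(u+o_i)$ with $o_i\in(mH)^{-1}\mathbb Z\cap[-1,1]$. Let $\mathcal G$ consist of the products $g(u)g'(v)/20$ of two such functions. Then $\log|\mathcal G|=O(H^2\log H)$.

Apply (A.1) to each window, tripled about its centre, with $x=H^{-1/4}/m$. Outside an event of probability $O(Ne^{-c\sqrt H})$, in both coordinates there are admissible offsets with $|\hat G_j(u)+o_i-u|\le3x$ on the $i$th tripled window, for every $i$.

By monotonicity of $\hat G_j$, the function $f_i(\hat G_j(u)+o_i)$ then vanishes outside that tripled window. Inside it, the function equals $f_i(u)$ except within distance $3x$ of the $3p$ jumps of $f_i$. Thus
$$\|g\circ\hat G_j-f\|^2=O(Npx)=O(H^{-1/4})\|f\|^2.$$
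Lemma 2.2(i) applies, because $n\|\delta\|^2$ is a large multiple of $H^2\log H$.

**Lower bound.** We may assume $n=H^{31}$. For $0\le s<q$, let $S_{i,s}$ be the set where $f_i(\cdot-s/m)\neq0$. These sets partition $J_i$, and each has measure $H^{-16}$. Associate the matrix entry $((i,s),(i',s'))$ with the region $S_{i,s}\times S_{i',s'}$.

Draw $n$ independent uniform points in the square. There are $H^{10}$ regions, each with expected count $1/H$. So with probability at least $1-1/H$ no region contains more than ten points.

Let $P_a^k$ be the law of $k$ independent signs with mean $a$. In a region with $k\le10$ points, give them signs with law $P^k_{1/20}$ if the matrix entry is $+1$, and with law $2P_0^k-P_{1/20}^k$ if it is $-1$. The latter is a probability measure because $1.05^{10}<2$. Changes of measure of this kind are used by Hajek, Wu and Xu (2015). Now redraw each point $(u,v)$ uniformly on the half of its region where $f_i(u-s/m)f_{i'}(v-s'/m)$ equals its sign.

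A fair entry produces independent fair signs. Up to an error $1/H$ in total variation, the output is therefore a uniform sample in the null case. In the planted case it is, up to the same error and given $x,x'$, a sample from
$$1+\frac{f^x(u)f^{x'}(v)}{20},\qquad f^x=\sum_if_i(\cdot-x_i/m). \tag{A.10}$$

Let $F_x$ be the piecewise linear distribution function that fixes the multiples of $1/N$, equals $u-x_i/m$ on $J_i$, and interpolates linearly elsewhere. Then $f\circ F_x=f^x$ and $F_x'=1+O(qN/m)=1+O(H^{-16})$.

The law with copula density $\gamma_H$ and marginals $F_x,F_{x'}$ has density (A.10) multiplied by $F_x'(u)F_{x'}'(v)$. Its $\chi^2$-divergence from (A.10) is $O(H^{-32})$. For $n$ observations the total variation distance is thus $O(H^{-1/2})$.

A test detecting $\gamma_H$ would therefore solve the biclique problem with total error $2\alpha+o(1)$, after polynomial additional work. By (H2) it cannot run in polynomial time. □

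## B References

M. Albert, B. Laurent, A. Marrel and A. Meynaoui (2022). *Adaptive test of independence based on HSIC measures.* Ann. Statist. 50, 858–879.

M. Alekhnovich (2003). *More on average case vs approximation complexity.* Proc. 44th FOCS.

E. Arias-Castro, R. Huang and N. Verzelen (2020). *Detection of sparse positive dependence.* Electron. J. Stat. 14, 702–730.

B. Barak and A. Moitra (2016). *Noisy tensor completion via the sum-of-squares hierarchy.* Proc. 29th COLT.

A. R. Barron (1993). *Universal approximation bounds for superpositions of a sigmoidal function.* IEEE Trans. Inform. Theory 39, 930–945.

T. B. Berrett, I. Kontoyiannis and R. J. Samworth (2021). *Optimal rates for independence testing via U-statistic permutation tests.* Ann. Statist. 49, 2457–2490.

Q. Berthet and P. Rigollet (2013). *Complexity theoretic lower bounds for sparse principal component detection.* Proc. 26th COLT.

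M. Brennan and G. Bresler (2020). *Reducibility and statistical-computational gaps from secret leakage.* Proc. 33rd COLT.

I. Diakonikolas and D. M. Kane (2016). *A new approach for testing properties of discrete distributions.* Proc. 57th FOCS.

U. Feige (2002). *Relations between average case complexity and approximation complexity.* Proc. 34th STOC.

V. Feldman, W. Perkins and S. Vempala (2018). *On the complexity of random satisfiability problems with planted solutions.* SIAM J. Comput. 47, 1294–1338.

G. Gayraud and K. Tribouley (2009). *A test of goodness-of-fit for the copula densities.* arXiv:0902.4842.

O. Goldreich and D. Ron (2000). *On testing expansion in bounded-degree graphs.* ECCC report TR00-020.

B. Hajek, Y. Wu and J. Xu (2015). *Computational lower bounds for community detection on random graphs.* Proc. 28th COLT.

J. Hájek and Z. Šidák (1967). *Theory of Rank Tests.* Academic Press.

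P. Hall and N. Neumeyer (2006). *Estimating a bivariate density when there are extra data on one or both components.* Biometrika 93, 439–450.

Yu. I. Ingster and I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

S. Kiwitt and N. Neumeyer (2008). *Nonparametric copula density estimation: testing for independence and other applications.* Preprint 2008-02, Universität Hamburg.

R. O'Donnell (2014). *Analysis of Boolean Functions.* Cambridge University Press.

S. Pasupathy (1979). *Minimum shift keying: a spectrally efficient modulation.* IEEE Commun. Mag. 17(4), 14–22.

G. Pisier (1981). *Remarques sur un résultat non publié de B. Maurey.* Séminaire d'Analyse Fonctionnelle 1980–1981, École Polytechnique.

E. Richard and A. Montanari (2014). *A statistical model for tensor PCA.* Adv. Neural Inf. Process. Syst. 27.

G. R. Shorack and J. A. Wellner (1986). *Empirical Processes with Applications to Statistics.* Wiley.
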